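# Minimax Estimation of Predictive Kullback–Leibler Risk in Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes (EB) predictive densities in linear mixed models (LMMs) can be tuned by minimizing an estimate of their Kullback–Leibler (KL) risk. For non-Gaussian priors, existing risk estimates need exchangeable effects and a supply of units measured more precisely than those being predicted. We construct an estimate that needs neither. Its error is bounded by an explicit index $\varepsilon_n$ of the design, which always decays polynomially in the number of units $n$. In the setting of Mukherjee and Yano [2025], this improves the rate $n^{-1/2}d_n\log\log n$ to $n^{-1/2}d_n^{1/2}$ or better, where $d_n\ge1$ is their dependency index. At the cost of a factor $\log n$, the bound holds simultaneously over a nonparametric class of priors and gives an oracle inequality. In every non-degenerate design, no risk estimate or prior-selection rule can improve on $\varepsilon_n$ in the worst case by more than a factor $(\log n)^3$. For balanced designs we determine the minimax rate up to constants, and show that only Gaussian priors admit root-$n$ risk estimation.

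**Keywords:** Empirical Bayes; Kullback–Leibler loss; Predictive density estimation; Risk estimation; Deconvolution; Minimax rates; Linear mixed models.

## 1 Introduction

This paper concerns predictive density estimation in an LMM with many units. The past and future responses of unit $i=1,\dots,n$ are

$$X_{ik}=\boldsymbol z_{ik}'\boldsymbol\beta+\gamma_iu_{ik}+\sigma_ie_{ik},\qquad k=1,\dots,K_i,\tag{1}$$

$$Y_{ik}=\tilde{\boldsymbol z}_{ik}'\boldsymbol\beta+\gamma_iv_{ik}+\tilde\sigma_i\tilde e_{ik},\qquad k=1,\dots,\tilde K_i.\tag{2}$$

The covariates are fixed. The errors are independent standard normal variables, independent of the effects $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_n)$. Let $N=\sum_i\tilde K_i$, and let $p_{\boldsymbol\gamma}$ be the density of the future responses. The KL loss of a predictive density estimate (prde) $\hat p$ is $N^{-1}\int p_{\boldsymbol\gamma}\log(p_{\boldsymbol\gamma}/\hat p)$. Its risk is the expected loss given $\boldsymbol\gamma$.

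Shrinkage priors can improve on the uniform prior in Gaussian prediction [Komaki, 2001, George et al., 2006]. Data-driven shrinkage in sequence models was studied by Xu and Zhou [2011] and George et al. [2021]. For a Gaussian prior $g$, the risk is quadratic in $\boldsymbol\gamma$ and is easy to estimate. For other priors, it involves the expected log-marginal of a statistic that is less noisy than the data.

Mukherjee and Yano [2025] imitate this statistic by adding noise to other, more precisely measured units. They shrink only where such units exist. For i.i.d. effects and a fixed $g$, both with finite fourth moments, their Theorem 1 gives the error $O_p(n^{-1/2}d_n\log\log n)$. Here $d_n$ measures sample reuse and is assumed to be $o(\sqrt n)$. Their Theorem 2 gives oracle optimality in three parametric families. They leave non-exchangeable effects as an open direction.

Sarkar et al. [2026] extend this method to estimated fixed effects and scale, and to random designs in which a fraction of order $n^{-q}$ of the units is replicated. Their Theorem 2 gives the rate $c_n=\max\{n^{-(1-q)/2}\log n,\,n^{-\alpha}\}$, where $n^{-\alpha}$ is the accuracy of the plug-in estimates. Their Corollary 1 bounds the regret by $c_n\log n$ times the order of $\max_i|\gamma_i|$, for prior classes of logarithmic metric entropy. These rates degenerate as $q\uparrow1$.

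We strengthen these results in four ways.

1. We estimate the risk with error $O(\varepsilon_n)$, with no condition on sample reuse, no moment condition on $g$, and no need for exchangeability (Theorem 1). The index $\varepsilon_n$ is at most the larger of $n^{-1/2}$ and the noise level of sample reuse, and can be polynomially smaller than the latter (Proposition 2).
2. We obtain a uniform bound and an oracle inequality over nonparametric prior classes, with no entropy assumption and no factor $\max_i|\gamma_i|$ (Theorems 1 and 2). Estimated fixed effects and scale are covered (Proposition 3).
3. We prove lower bounds that match up to logarithms, design by design (Theorem 3).
4. In balanced designs, where sample reuse is impossible, we find the exact minimax order (Theorem 4).

Our estimate is a deconvolution estimate [Stefanski and Carroll, 1990] and pools units with the weights of Delaigle and Meister [2008]. Polynomial rates for very smooth targets under Gaussian noise are known; see Butucea and Comte [2009] and Pensky [2017] for linear functionals, and Kim and Sen [2026] for densities. Slightly biased risk estimates have been used for check loss by Mukherjee et al. [2015] and for selection problems by Chen et al. [2025]. The index $\varepsilon_n$ is a single-frequency version of the modulus of continuity of Donoho and Liu [1991]. Our contribution is to show that this index governs predictive KL risk in every design and over whole classes of priors.

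Sec. 2 describes the prdes and their risk. Sec. 3 gives the risk estimate and its properties. Sec. 4 discusses what remains open, and the Appendix contains the proofs.

## 2 Shrunken Predictive Densities and Their Risk

### 2.1 The Risk Identity

Until Sec. 3.5, $\boldsymbol\beta$ and the variances are known. With $u_i^2=\sum_ku_{ik}^2$, sufficiency reduces the data to

$$X_i=u_i^{-2}\sum_ku_{ik}(X_{ik}-\boldsymbol z_{ik}'\boldsymbol\beta)\sim N(\gamma_i,a_i),\qquad a_i=\sigma_i^2/u_i^2.$$

Split the future responses of each unit into groups, called *targets*. For a target $t$ of unit $i$, write $X_t,\gamma_t,a_t$ for $X_i,\gamma_i,a_i$, and put

$$\frac1{b_t}=\frac1{a_t}+\sum_{k\in t}\frac{v_{ik}^2}{\tilde\sigma_i^2},\qquad W_t=b_t\Big\{\frac{X_t}{a_t}+\sum_{k\in t}\frac{v_{ik}(Y_{ik}-\tilde{\boldsymbol z}_{ik}'\boldsymbol\beta)}{\tilde\sigma_i^2}\Big\}\sim N(\gamma_t,b_t).$$

Fix any set $S$ of targets. Let $\hat p^g$ be the product over targets of the Bayes prde under $g$ for $t\in S$, and under the uniform prior for $t\notin S$. Denote its loss by $L(g)$ and its risk by $R(\boldsymbol\gamma,g)$.

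If targets are whole units and $S$ contains all of them, $\hat p^g$ is the joint Bayes prde. The rule of Mukherjee and Yano [2025] has single responses as targets and $S=\{t:S_t\ne\emptyset\}$, where $S_t=\{j:a_j\le b_t\}$. Their dependency index is $d_n=\sum_{t\in S}|S_t|^{-1}$.

Let $\phi_s$ be the $N(0,s)$ density, $P_sF=F*\phi_s$, and $h_s=h_{g,s}=\log(g*\phi_s)$. The next identity is Lemma 2 of George et al. [2006] in our notation.

**Proposition 1.** *With $R_U=(2N)^{-1}\sum_t\log(a_t/b_t)$,*

$$R(\boldsymbol\gamma,g)=R_U+\frac1N\sum_{t\in S}r_t(\gamma_t),\qquad r_t=P_{a_t}h_{a_t}-P_{b_t}h_{b_t}.\tag{3}$$

### 2.2 Assumptions

**(B1)** For some $\kappa\ge2$, we have $1\le\tilde K_i\le\kappa$ and $\kappa^{-1}\le b_t\le a_t\le\kappa$ for all $i$ and $t$.

This follows from assumptions A1–A2 of Mukherjee and Yano [2025].

**(B2)** The units are partitioned into known strata. The effects are independent, identically distributed within each stratum, and satisfy $\mathbb E\gamma_i^4\le M$, where $M\ge1$.

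Let $\mathcal P$ be the class of laws satisfying B2. One stratum gives the i.i.d. model. Singleton strata let the law of each effect depend arbitrarily on the covariates. They also cover a deterministic $\boldsymbol\gamma$, with $M=1\vee\max_i\gamma_i^4$.

For $A\ge1$, our class of priors is

$$\mathcal G(A)=\Big\{g:\ \sup_x g([x,x+1])\le A\,g([-A,A])\Big\}.$$

Every prior, and every tight family of priors, lies in some $\mathcal G(A)$. The class $\mathcal G(1)$ contains all priors that are symmetric and unimodal about zero. These include all spike-and-Laplace-slab priors and all scale mixtures of centered normals, with unrestricted hyper-parameters.

## 3 Proposed Methodology

### 3.1 KL Risk Estimation

For a stratum $J$ and a frequency $\omega$, define

$$I_J(\omega)=\sum_{j\in J}e^{-a_j\omega^2},\qquad B_J(\omega)=\frac1N\sum_{t\in S,\ t\text{ in }J}e^{-b_t\omega^2/2}.$$

The *design index* is

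$$\varepsilon_n=n^{-1/2}\vee\sup_{\omega}\max\Big\{\sum_J\theta_JB_J(\omega):\ 0\le\theta_J\le1,\ \sum_J\theta_J^2I_J(\omega)\le1\Big\}.\tag{4}$$

To interpret it, perturb the law of stratum $J$ by an oscillation of frequency $\omega$ and amplitude $\theta_J$. The constraint makes the perturbation hard to detect, and the objective measures its effect on the risk.

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Put

$$\Omega^2=\frac{2\log n}{\min_tb_t},\qquad Q_J=\frac{B_J}{\varepsilon_nI_J},\qquad \Xi_J(\omega)=\chi(Q_J(\omega))\,\chi(\omega/\Omega).$$

The cutoff $\Xi_J$ discards the frequencies at which stratum $J$ carries little information relative to its weight in the risk. For a target $t\in S$ and a unit $j$ in the same stratum $J$, let

$$m_{tj}(\omega)=\frac{\Xi_J(\omega)\,e^{-(b_t+a_j)\omega^2/2}}{N\,I_J(\omega)}.$$

Set $m_{tj}=0$ for all other pairs. For a Schwartz function $m$, write $m[F]=\check m*F$, where $\check m(x)=(2\pi)^{-1}\int m(\omega)e^{\mathrm i\omega x}d\omega$. Our KL risk estimate is

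$$\hat R(g)=R_U+\frac1N\sum_{t\in S}h_{a_t}(X_t)-\sum_{j=1}^nT_j(X_j),\qquad T_j=\sum_tm_{tj}[h_{b_t}].\tag{5}$$

It does not depend on $A$ or $M$.

### 3.2 Rates of Convergence

**Theorem 1.** *Assume B1–B2 and $n>\max(\kappa^4,M)$. There is $C=C(\kappa,A)$ such that*

$$\sup_{g\in\mathcal G(A)}\mathbb E\{\hat R(g)-R(\boldsymbol\gamma,g)\}^2\le CM\varepsilon_n^2,\tag{6}$$

$$\mathbb E\sup_{g\in\mathcal G(A)}|\hat R(g)-R(\boldsymbol\gamma,g)|\le C\sqrt M\,\varepsilon_n\log n.\tag{7}$$

The next result compares $\varepsilon_n$ with the earlier rates.

**Proposition 2.** *Assume B1.*

*(a) For any strata and any $S$, $\varepsilon_n\le\kappa n^{-\rho/2}$, where $\rho=\min_tb_t/a_t\ge\kappa^{-2}$.*

*(b) Suppose there is one stratum and $S_t\ne\emptyset$ for all $t\in S$. Let $\pi_j=N^{-1}\sum_{t\in S}1\{j\in S_t\}/|S_t|$ be the total weight that sample reuse gives to unit $j$. Then*

$$\varepsilon_n\le n^{-1/2}\vee\|\boldsymbol\pi\|_2\le\sqrt{(1\vee d_n)/n}.$$

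*(c) Suppose there is one stratum and $u_{ik}=v_{ik}=\sigma_i=\tilde\sigma_i=\tilde K_i=1$. Fix $0<q<1$ and $K\ge2$. Let $\lfloor n^{1-q}\rfloor$ units have $K$ replicates, let the others have one, and let $S$ consist of the latter. Then*

$$\varepsilon_n\asymp n^{-\frac12+\frac14\min\{1,\,qK/(K-1)\}}.$$

Note that $d_n\ge|S|/n$, so $d_n$ is bounded below whenever a fixed fraction of the targets is shrunk. Part (b) then improves Theorem 1 of Mukherjee and Yano [2025] by a factor of order at least $\sqrt{d_n}\log\log n$, without their assumptions A3 and A4. Part (a) gives a polynomial rate even if every $S_t$ is empty and every target is shrunk.

Part (c) is a simple case of the data scarcity studied by Sarkar et al. [2026]. The rate is polynomially faster than $n^{-(1-q)/2}$, except when $K=2$ and $q\le1/2$, where the two agree. It is never slower than $n^{-1/4}$.

### 3.3 Calibrated EB prdes

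Let $\mathcal G$ be any subset of $\mathcal G(A)$. Choose a measurable $\hat g\in\mathcal G$ with $\hat R(\hat g)\le\inf_{\mathcal G}\hat R+\varepsilon_n$.

**Theorem 2.** *Under the conditions of Theorem 1,*

$$\mathbb E\Big\{R(\boldsymbol\gamma,\hat g)-\inf_{g\in\mathcal G}R(\boldsymbol\gamma,g)\Big\}+\mathbb E\Big\{L(\hat g)-\inf_{g\in\mathcal G}L(g)\Big\}\le C\sqrt M\,\varepsilon_n\log n.$$

The second term concerns the realized loss, so it accounts for tuning and predicting with the same data. Suppose the effects are i.i.d. from a member of $\mathcal G$ and $\hat p^g$ is the joint Bayes prde. Then $\hat p^{\hat g}$ comes within $O(\varepsilon_n\log n)$ of the smallest expected loss of any prde.

### 3.4 Minimax Optimality

For lower bounds we require that shrinkage has a non-vanishing influence on the risk.

**(B3)** $|S|\ge n/\kappa$, and $b_t\le(1-1/\kappa)a_t$ for all $t\in S$.

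Define $\mathcal M_n(g)=\inf_{\tilde R}\sup_{\mathcal P}\mathbb E|\tilde R-R(\boldsymbol\gamma,g)|$, with the infimum over all statistics.

**Theorem 3.** *Assume B1, B3 and $n>\kappa^4$. The following hold for every design and every choice of strata, with $c,C>0$ depending only on $\kappa$.*

*(a) Let $\underline\varepsilon_n=\max\{n^{-1/2},\varepsilon_n(\log n)^{-3}\}$. There are $g_+,g_-\in\mathcal G(1)$, each supported on at most two points, such that $\mathcal M_n(g_+)\ge c\,\underline\varepsilon_n$. Moreover, every data-driven choice $\tilde g\in\{g_+,g_-\}$ satisfies*

$$\sup_{\mathcal P}\mathbb E\Big\{R(\boldsymbol\gamma,\tilde g)-\min_\pm R(\boldsymbol\gamma,g_\pm)\Big\}\ge c\,\underline\varepsilon_n.$$

*(b) For the fixed prior $g=(\delta_0+\delta_1)/2$, we have $\mathcal M_n(g)\ge\varepsilon_ne^{-C\sqrt{\log n}}-Cn^{-1/2}$.*

Thus Theorems 1 and 2 are optimal up to logarithms. In particular, the worst-case error over $\mathcal G(A)$ can be made root-$n$ up to logarithms if and only if $\sqrt n\,\varepsilon_n$ is at most polylogarithmic.

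In balanced designs we can close the logarithmic gap and treat every prior.

**Theorem 4.** *Assume B1. Let $a_t=a$ and $b_t=b<a$ be fixed, let $S$ contain all targets, and put $\rho=b/a$. For any strata and fixed $A$ and $M$, the following hold as $n\to\infty$.*

*(a) We have*

$$\sup_{g\in\mathcal G(A)}\mathcal M_n(g)\asymp n^{-\rho/2}(\log n)^{\rho-3}.$$

*The upper bound also holds uniformly over deterministic $\boldsymbol\gamma$ with $n^{-1}\sum_i\gamma_i^4\le M$.*

*(b) If $g$ is normal or a point mass, then $\mathcal M_n(g)=O(n^{-1/2})$. For every other fixed prior, $\mathcal M_n(g)=n^{-\rho/2+o(1)}$.*

Here $\varepsilon_n\asymp n^{-\rho/2}$. Since $\rho$ can be arbitrarily small, the power $3$ in Theorem 3 cannot be lowered in general.

### 3.5 Unknown Fixed Effects and Scale

Now let $\boldsymbol\beta$ be unknown and of fixed dimension, and let the variances be known only up to a common factor. Suppose we use $\boldsymbol\beta-\boldsymbol d$ in place of $\boldsymbol\beta$, and $\lambda$ times the true variances. Write $\tau=(\lambda-1,\boldsymbol d)$, and let $\hat R^\tau(g)$ and $L^\tau(g)$ be the resulting risk estimate and loss. Put $\bar{\boldsymbol z}_i=u_i^{-2}\sum_ku_{ik}\boldsymbol z_{ik}$.

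**Proposition 3.** *Assume B1–B2 with $M$ fixed, and let $\bar{\boldsymbol z}_i$ and $\tilde{\boldsymbol z}_{ik}/\tilde\sigma_i$ be uniformly bounded. If $\hat\tau=O_p(n^{-\alpha})$ for some $\alpha>0$, then*

$$\sup_{g\in\mathcal G(A)}\big\{|\hat R^{\hat\tau}(g)-\hat R(g)|+|L^{\hat\tau}(g)-L(g)|\big\}=O_p(\varepsilon_n+n^{-\alpha}).$$

The plug-in estimates may use the same data. The risk estimate therefore has error $O_p(\varepsilon_n+n^{-\alpha})$ for each $g$. Its uniform error, and the regret against the oracle that knows $\boldsymbol\beta$ and the variances, are $O_p(\varepsilon_n\log n+n^{-\alpha})$.

## 4 Discussion and Future Work

The index (4) determines how well predictive KL risk can be estimated in an LMM. Precisely measured units and exchangeability can both reduce it, but neither is needed for a polynomial rate.

Two questions remain. For general designs, (6) and Theorem 3 differ by up to $(\log n)^3$, and Theorem 4 shows that closing this gap requires a finer index. Also, the regret lower bound concerns rules that select a prior from a least favorable family. It does not exclude faster rates for particular families or for rules that mix prdes.

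## 5 Appendix

Write $\langle x\rangle=1+|x|$. Constants depend only on $\kappa$ and $A$, except in the proofs of Proposition 2(c), Theorem 4 and Proposition 3, where they may depend on the quantities fixed there. The suprema below are of continuous functions on separable sets, and so are measurable.

We use one auxiliary density. Let $w=w_0*\phi_1$, where $w_0(x)\propto\{\sin(x/6)/x\}^6$. Then $w$ is even and $w(x)\asymp\langle x\rangle^{-6}$. Its Fourier transform $\hat w$ is nonnegative, of class $C^4$, and supported in $[-1,1]$.

**Proof of Proposition 1.** Completing the square, the joint density of $X_t$ and the responses $Y_t$ in target $t$ is $\hat p^U(Y_t|X_t)\phi_{b_t}(W_t-\gamma_t)$, where $\hat p^U$ is the uniform-prior prde. So $\hat p^U$ has unnormalized risk $\frac12\log(a_t/b_t)$. Integration against $g$ gives

$$\hat p^g(Y_t|X_t)=\hat p^U(Y_t|X_t)\exp\{h_{b_t}(W_t)-h_{a_t}(X_t)\}.\tag{8}$$

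Take logarithms and expectations. ∎

**Proof of Proposition 2.** (a) Set $\theta_i=\theta_J$ for $i\in J$. The objective in (4) is at most $\kappa n^{-1}\sum_i(\theta_i^2e^{-a_i\omega^2})^{\rho/2}$. By Jensen's inequality this is at most $\kappa n^{-\rho/2}$.

(b) With one stratum, the maximum in (4) equals $B/\sqrt{1\vee I}$. Since $a_j\le b_t$ for $j\in S_t$,

$$B(\omega)\le\sum_j\pi_je^{-a_j\omega^2/2}\le\|\boldsymbol\pi\|_2\sqrt{I(\omega)}.$$

Also $\sum_j\pi_j\le1$ and $\max_j\pi_j\le d_n/N$, so $\|\boldsymbol\pi\|_2^2\le d_n/n$.

(c) At $\omega^2=s\log n$ we have $B/\sqrt{1\vee I}\asymp n^{-f(s)}$, where

$$f(s)=s/4+\tfrac12\max\{0,\,1-s,\,1-q-s/K\}.$$

This function decreases up to $s_*=\min\{1,qK/(K-1)\}$ and is nondecreasing afterwards. Its minimum is $1/2-s_*/4$. ∎

### Three lemmas

Adding the same constant to every $h_s$ does not change (3). It does not change (5) either, since $\sum_jm_{tj}(0)=1/N$ by Lemma 2 below. We therefore normalize

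$$h(x,s)=h_s(x)=\log\{(g*\phi_s)(x)/g([-A,A])\}.$$

Fix $\psi\in C_c^\infty(0,\infty)$ equal to one on $[1/\kappa,\kappa]$. Let $\chi_0=\chi$ and $\chi_k(y)=\chi(y)-\chi(2y)$ for $k\ge1$. For a function $F(x,s)=F_s(x)$, define its rescaled dyadic pieces

$$F^{[k]}(y,s)=\chi_k(y)\psi(s)\frac{F(2^ky,s)}{1+4^ky^2}.$$

Let $H^r$ denote the $L_2$ Sobolev space of order $r$ on $\mathbb R^2$.

**Lemma 1.** *Uniformly over $g\in\mathcal G(A)$ and $s$ in a fixed compact subset of $(0,\infty)$:*

*(i) $|h|+|\partial_sh|\le C\langle x\rangle^2$ and $|h_s'|\le C\langle x\rangle$.*

*(ii) $\displaystyle\int\frac{|h_s''(y)|}{\ell^2+(x-y)^2}\,dy\le C\,\frac{|x|+\ell}{\ell^2}$ for $\ell\ge1$.*

*(iii) $\sup_k\|h^{[k]}\|_{H^{4/3}}\le C$. The same holds for $h(x,\lambda s)$, uniformly in $\lambda\in[1/2,2]$.*

*Proof.* The definition of $\mathcal G(A)$ gives $\phi_s(|x|+A)\le e^{h(x,s)}\le C$, so $|h|\le C\langle x\rangle^2$. For $\ell\ge1$, the function

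$$\Psi_\ell(y,p)=\ell^{-2}\log\int e^{\ell y\gamma-p\gamma^2/2}\frac{g(d\gamma)}{g([-A,A])}$$

is smooth and convex on $\mathbb R\times(0,\infty)$, and

$$\ell^{-2}h(\ell y,s)=\Psi_\ell(y/s,1/s)-\frac{y^2}{2s}-\frac{\log(2\pi s)}{2\ell^2}.$$

Thus $\Psi_\ell$ is bounded on compact sets, uniformly in $\ell$ and $g$. By convexity, so is its gradient. Taking $\ell=\langle x\rangle$ proves (i).

Convexity also gives $h_s''\ge-1/s$. Hence, for $r\ge1$,

$$\int_{-r}^r|h_s''|\le h_s'(r)-h_s'(-r)+4r/s\le Cr.$$

Splitting the integral in (ii) at $|x-y|=2^k\ell$ bounds it by $C\ell^{-2}\sum_{k\ge0}4^{-k}(|x|+2^k\ell)$. This proves (ii).

The Hessian of $\Psi_\ell$ is bounded in norm by its trace. The integral of the trace over a rectangle is controlled by the gradient on the boundary. Taking $\ell=2^k$, we find that $f=h^{[k]}$ has support in a fixed rectangle and satisfies $\|f\|_\infty+\|\nabla f\|_\infty+\|\nabla^2f\|_1\le C$. Consequently

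$$\|\nabla f(\cdot+z)-\nabla f\|_2^2\le C\min(|z|,1).$$

Integrate against $|z|^{-8/3}dz$ on $\mathbb R^2$. By Plancherel's identity, $\int|\xi|^{8/3}|\hat f(\xi)|^2d\xi\le C$. The same argument applies to $h(x,\lambda s)$. ∎

For $j$ and $t\in S$ in stratum $J$, define

$$c_j=e^{-a_j\omega^2/2}\frac{B_J}{I_J}1\{Q_J\le2,\ |\omega|\le2\Omega\},\qquad \mu_t=\frac{(1-\Xi_J)e^{-b_t\omega^2/2}}N.$$

Let $\bar\mu=\sum_JB_J1\{Q_J\ge1\text{ or }|\omega|\ge\Omega\}$.

**Lemma 2.** *For $n>\kappa^4$ we have $\Xi_J(0)=1$. For every $r\ge0$,*

$$\sum_t|m_{tj}^{(r)}|\le C_r\langle\omega\rangle^rc_j,\qquad\sum_{t\in S}|\mu_t^{(r)}|\le C_r\langle\omega\rangle^r\bar\mu.$$

*Moreover $\sum_jc_j(\omega)^2\le2\varepsilon_n^2$ for all $\omega$, and $\int\bar\mu(\omega)\langle\omega\rangle^{-1}d\omega\le C\varepsilon_n$.*

*Proof.* Each of $B_J$, $I_J$, $1/I_J$ and $Q_J$ satisfies $|f^{(r)}|\le C_r\langle\omega\rangle^rf$. Hence $|\Xi_J^{(r)}|\le C_r\langle\omega\rangle^r$, and the derivative bounds follow from Leibniz's rule.

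Fix $\omega$, and put $\theta_J=\min(1,Q_J)$ and $s=\sum_J\theta_JB_J$. Then $\sum_J\theta_J^2I_J\le s/\varepsilon_n$. If $s>\varepsilon_n$, the vector $\theta\sqrt{\varepsilon_n/s}$ is feasible in (4) and has value $\sqrt{s\varepsilon_n}>\varepsilon_n$, which is impossible. So $s\le\varepsilon_n$. It follows that

$$\sum_{Q_J\ge1}B_J\le\varepsilon_n,\qquad\sum_jc_j^2\le\varepsilon_n\sum_{Q_J\le2}Q_JB_J\le2\varepsilon_n^2.$$

Next, $Q_J\le\kappa n^{-1/2}e^{\kappa\omega^2}<1$ when $|\omega|\le\Omega_0:=\sqrt{\log n/(4\kappa)}$. On this range $\Xi_J=1$ and $\bar\mu=0$. We also have $\bar\mu\le\varepsilon_n$ for $|\omega|<\Omega$, and $\bar\mu\le n^{-\omega^2/\Omega^2}$ beyond. Since $\Omega/\Omega_0\le C$, the integral bound follows. ∎

Let $\zeta_l=\zeta(\cdot-l)$, $l\in\mathbb Z$, be a smooth partition of unity with $\zeta$ supported in $[-1,1]$. Put $\|m\|_{(l)}=\sum_{r=0}^4\langle l\rangle^{-r}\int_{l-1}^{l+1}|m^{(r)}|$.

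**Lemma 3.** *For $g\in\mathcal G(A)$ and $s\in[1/\kappa,\kappa]$,*

$$|(\zeta_lm)[h_s](x)|\le C\|m\|_{(l)}\langle x\rangle^2/\langle l\rangle.$$

*Proof.* For $|l|\le1$, four integrations by parts bound the convolution kernel by $C\|m\|_{(l)}\langle y\rangle^{-4}$, and Lemma 1(i) applies.

For $|l|\ge2$, let $k$ be the inverse Fourier transform of $-\zeta_lm/\omega^2$. Then $(\zeta_lm)[h_s]=k*h_s''$. Zero and two integrations by parts give $|k(y)|\le C\|m\|_{(l)}/(l^2+y^2)$. Apply Lemma 1(ii). ∎

### Proof of Theorem 1

For $F(x,s)$ of at most quadratic growth in $x$, define

$$\Lambda_j(F)=\frac1N\sum_{t\in S,\ t\text{ of unit }j}\big\{F_{a_j}(X_j)-P_{a_j}F_{a_j}(\gamma_j)+P_{b_t}F_{b_t}(\gamma_j)\big\}-\sum_tm_{tj}[F_{b_t}](X_j).$$

These variables are independent across $j$, and $\hat R(g)-R(\boldsymbol\gamma,g)=\sum_j\Lambda_j(h)$. Put $Z(F)=\sum_j\{\Lambda_j(F)-\mathbb E\Lambda_j(F)\}$.

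**Step 1: Bias.** The effects in a stratum share one law, and $\sum_jm_{tj}e^{-a_j\omega^2/2}=N^{-1}\Xi_Je^{-b_t\omega^2/2}$. The bias therefore equals $\sum_{t\in S}\mathbb E\,\mu_t[h_{b_t}](\gamma_t)$. The series $\mu_t=\sum_l\zeta_l\mu_t$ converges in Schwartz space. By Lemmas 2 and 3, uniformly in $g$, the absolute bias is at most

$$C\sqrt M\int\bar\mu(\omega)\langle\omega\rangle^{-1}d\omega\le C\sqrt M\,\varepsilon_n.$$

**Step 2: Variance.** By Lemma 1(i), the first sum in $\Lambda_j(h)$ has second moment at most $CM/n^2$.

For the second sum, write $T_j=\sum_lT_{jl}$, where $T_{jl}=\sum_t(\zeta_lm_{tj})[h_{b_t}]$. Only finitely many terms are nonzero. Let $c_{jl}=\int_{l-1}^{l+1}c_j$. Lemmas 2 and 3 give

$$|T_{jl}(x)|\le Cc_{jl}\langle x\rangle^2/\langle l\rangle,\qquad\sum_jc_{jl}^2\le8\varepsilon_n^2.$$

The function $T_{jl}(x)w(x-\gamma_j)$ is square integrable, with Fourier support in $[l-2,l+2]$. These intervals have bounded overlap, and $\phi_{a_j}\le Cw^2$. By Plancherel's identity,

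$$\mathbb E\{T_j(X_j)^2\mid\gamma_j\}\le C\sum_l\int|T_{jl}(x)|^2w(x-\gamma_j)^2dx\le C\langle\gamma_j\rangle^4\sum_l\frac{c_{jl}^2}{\langle l\rangle^2}.$$

Summing over $j$ gives $\mathbb EZ(h)^2\le CM\varepsilon_n^2$. With Step 1, this proves (6).

**Step 3: Uniformity.** Let $\Phi_{\omega,\eta}(x,s)=(1+x^2)e^{\mathrm i\omega x+\mathrm i\eta s}$. We have the identity

$$m[(1+x^2)e^{\mathrm i\omega x}]=(1-\partial_\omega^2)\{m(\omega)e^{\mathrm i\omega x}\}.$$

By Lemma 2 it follows that

$$|\Lambda_j(\Phi_{\omega,\eta})|\le C\{n^{-1}+\langle\omega\rangle^2c_j(\omega)\}(\langle X_j\rangle^2+\langle\gamma_j\rangle^2).$$

Since $c_j$ vanishes for $|\omega|>2\Omega$, independence yields

$$\|Z(\Phi_{\omega,\eta})\|_{L_2}\le C\sqrt M\,\varepsilon_n(1+|\omega|^{1/8}\log n).\tag{9}$$

Let $k_n=\lceil\log_2n\rceil$ and $F^\circ(x,s)=F(x,s)\chi(x/2^{k_n})$. For $s\in[1/\kappa,\kappa]$, Fourier inversion gives

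$$F^\circ=(2\pi)^{-2}\sum_{k=0}^{k_n}\iint\widehat{F^{[k]}}(\xi,\eta)\,\Phi_{\xi/2^k,\eta}\,d\xi\,d\eta.$$

If $F^{[k]}\in H^{5/4}$, its transform is integrable, so $Z$ passes under the integral. For any family of such $F$, the Cauchy–Schwarz inequality gives

$$\mathbb E\sup_F|Z(F^\circ)|\le C\sup_{F,k}\|F^{[k]}\|_{H^{5/4}}\sum_{k=0}^{k_n}\bigg\{\iint\frac{\mathbb E|Z(\Phi_{\xi/2^k,\eta})|^2}{(1+\xi^2+\eta^2)^{5/4}}\,d\xi\,d\eta\bigg\}^{1/2}.\tag{10}$$

The function $|\xi|^{1/4}(1+\xi^2+\eta^2)^{-5/4}$ is integrable. By (9) and Lemma 1(iii),

$$\mathbb E\sup_g|Z(h^\circ)|\le C\sqrt M\,\varepsilon_n\sum_{k=0}^{k_n}(1+2^{-k/8}\log n)\le C\sqrt M\,\varepsilon_n\log n.$$

The remainder satisfies $|h-h^\circ|\le Cn^{-2}\langle x\rangle^4$. Six integrations by parts and Lemma 2 give $\sum_{t,j}\int|\check m_{tj}(y)|\langle y\rangle^4dy\le C\Omega^7\sqrt n\,\varepsilon_n$. Bounding every term by its absolute value and using $M<n$,

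$$\mathbb E\sup_g|Z(h-h^\circ)|\le CMn^{-3/2}\Omega^7\varepsilon_n\le C\varepsilon_n.\tag{11}$$

With Step 1, this proves (7). ∎

### Proof of Theorem 2

We pass from uniform approximation to regret as in Xie et al. [2012]. The first regret is at most $2\sup_g|\hat R(g)-R(\boldsymbol\gamma,g)|+\varepsilon_n$, so (7) applies.

For the second, define

$$V_t(F)=F_{a_t}(X_t)-\mathbb E\{F_{b_t}(W_t)\mid X_t,\gamma_t\},\qquad Z_1(F)=\frac1N\sum_{t\in S}\big[V_t(F)-\mathbb E\{V_t(F)\mid\gamma_t\}\big].$$

By (8), $L(g)-R(\boldsymbol\gamma,g)$ equals $Z_1(h)$ plus a term that does not involve $g$. Different units contribute independent centered terms to $Z_1$, so $\|Z_1(\Phi_{\omega,\eta})\|_{L_2}\le C\sqrt{M/n}$. The argument for (10) and (11) gives $\mathbb E\sup_g|Z_1(h)|\le C\sqrt M\,\varepsilon_n\log n$. Finally, the second regret is at most

$$2\sup_g|\hat R(g)-R(\boldsymbol\gamma,g)|+2\sup_g|Z_1(h)|+\varepsilon_n.\qquad∎$$

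### Proof of Theorem 3

We use Le Cam's two-point method. By sufficiency it is enough to consider possibly randomized rules based on $(X_i)$. For a pair of priors $g_\pm$, write $\Delta=R(\boldsymbol\gamma,g_+)-R(\boldsymbol\gamma,g_-)$. Choosing $g_\pm$ incurs regret $(|\Delta|\pm\Delta)/2$.

**Lemma 4.** *Assume B1 and B3. Let $\omega\ge2$ and $D>0$ satisfy $\sin(\omega D/2)=1$, and put $\ell=\max(\omega,D)$. Let $\theta_J\in[0,1]$ satisfy $\sum_J\theta_J^2I_J(\omega)\le\ell^4$. Then every rule choosing between $g_\pm=(\delta_0+\delta_{\pm D})/2$ has worst-case expected regret at least*

$$c\,\ell^{-5}\omega^{-1}e^{-C\omega/D}\sum_J\theta_JB_J(\omega)-Cn^{-1/2}.$$

*Proof.* Let $w_\ell(x)=w(x/\ell)/\ell$, $\nu(x)=w_\ell(x)\sin\omega x$, and $p=c_0\ell^{-4}$. Under $\mathbb P^\pm$, give the effects in stratum $J$ the law

$$(1-p)\delta_0+p\,(w_\ell\pm\theta_J\nu)\,dx.$$

Its fourth moment is $c_0\int x^4w$, which is at most one for small $c_0$.

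*The two laws are hard to distinguish.* Fourier inversion gives

$$P_s\nu(x)=\frac1{2\pi}\int\hat w(\ell(\xi-\omega))\,e^{-s\xi^2/2}\sin(\xi x)\,d\xi.\tag{12}$$

Substitute $\xi=\omega+y/\ell$ and integrate by parts four times. Since $\omega\le\ell$,

$$|P_s\nu(x)|\le Ce^{-s\omega^2/2}\ell^{-1}\langle x/\ell\rangle^{-4}.$$

Also $P_sw_\ell(x)\ge c\,\ell^{-1}\langle x/\ell\rangle^{-6}$. For $j\in J$, the squared Hellinger distance between the two laws of $X_j$ is therefore at most

$$2p\theta_J^2\int\frac{(P_{a_j}\nu)^2}{P_{a_j}w_\ell}\le Cp\,\theta_J^2e^{-a_j\omega^2}.$$

These bounds sum to at most $Cc_0$. For small $c_0$, the two laws of the data are within total variation distance $1/2$.

*The risks are separated.* For the prior $g_+$,

$$h_s''(x)=-1/s+k^2\operatorname{sech}^2\{k(x-D/2)\},\qquad k=D/(2s).$$

Dividing the integrand in (12) by $-\xi^2$ gives an odd second antiderivative of $P_s\nu$. It and its derivative are $O(\langle x\rangle^{-4})$. Integrate by parts twice and use

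$$\int k^2\operatorname{sech}^2(kx)e^{\mathrm i\xi x}dx=\frac{\pi\xi}{\sinh\{\pi\xi/(2k)\}}.$$

This yields

$$\int h_sP_s\nu=-\frac12\int\hat w(\ell(\xi-\omega))\frac{\sin(\xi D/2)}{\xi}\,\Gamma_s(\xi)\,d\xi,\qquad\Gamma_s(\xi)=\frac{e^{-s\xi^2/2}}{\sinh(\pi s\xi/D)}.$$

On the range of integration, $|\xi-\omega|\le1/\ell$, so $\sin(\xi D/2)\ge\cos(1/2)$. Convexity of $\sinh$ gives $\Gamma_{a_t}\le(b_t/a_t)\Gamma_{b_t}$. By B3, the function $r_t$ of $g_+$ satisfies

$$\int r_t\nu\ge c\,\ell^{-1}\omega^{-1}e^{-C\omega/D}e^{-b_t\omega^2/2}.$$

Now $\Delta=N^{-1}\sum_{t\in S}\{r_t(\gamma_t)-r_t(-\gamma_t)\}$. Hence $\mathbb E^\pm\Delta=\pm\bar\Delta$, where

$$\bar\Delta\ge c\,\ell^{-5}\omega^{-1}e^{-C\omega/D}\sum_J\theta_JB_J(\omega).$$

Since $g_\pm\in\mathcal G(1)$, Lemma 1(i) gives $\operatorname{Var}^\pm\Delta\le C/n$. The expected regret under $\mathbb P^\pm$ is thus at least $\bar\Delta\,\mathbb P^\pm(\tilde g=g_\pm)-Cn^{-1/2}$. The two probabilities sum to at least $1/2$, which proves the lemma. ∎

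**The design-dependent bound.** Suppose $\varepsilon_n>n^{-1/2}$. Choose $\omega_0\ge0$ and a feasible $\theta$ in (4) with value at least $\varepsilon_n/2$. Since $\sum_JB_J(\omega_0)\le e^{-\omega_0^2/(2\kappa)}$, we have $\omega_0\le C\sqrt{\log n}$. The vector $\theta$ remains feasible at larger frequencies.

Take $\omega=\max(\omega_0,2)$, and choose $D\in[\omega,\omega+4\pi/\omega]$ with $\sin(\omega D/2)=1$. Lemma 4 bounds the regret below by

$$c\,\varepsilon_n(\log n)^{-3}-Cn^{-1/2}.\tag{13}$$

Alternatively, take $D=1$ and $\omega\in[\omega_0+2,\omega_0+2+4\pi]$ with $\sin(\omega/2)=1$. Then $B_J(\omega)\ge e^{-C\langle\omega_0\rangle}B_J(\omega_0)$, and Lemma 4 gives the lower bound

$$\varepsilon_ne^{-C\sqrt{\log n}}-Cn^{-1/2}.\tag{14}$$

Both bounds are trivial if $\varepsilon_n=n^{-1/2}$.

**The parametric bound.** Take $g_\pm=\delta_{\pm1}$, and let the effects be i.i.d. uniform on $\{-c_1,c_1\}$. Then

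$$\Delta=-\frac2N\sum_{t\in S}(b_t^{-1}-a_t^{-1})\gamma_t.$$

By B1 and B3, its standard deviation $v$ is at least $c\,c_1n^{-1/2}$. Since $\mathbb E\Delta^4\le3v^4$, Hölder's inequality gives $\mathbb E|\Delta|\ge v/\sqrt3$.

The posterior means $\mathbb E(\gamma_i|X_i)=c_1\tanh(c_1X_i/a_i)$ are independent and centered, with variance at most $c_1^2/9$ when $c_1$ is small. So $\mathbb E|\mathbb E(\Delta|\boldsymbol X)|\le v/3$. Every rule therefore has expected regret at least $(v/\sqrt3-v/3)/2\ge cn^{-1/2}$.

The larger of this bound and (13) is at least $c\,\underline\varepsilon_n$. This proves the selection claim.

**Risk estimation.** In each pair above, $R(\boldsymbol\gamma,g_-)=R(-\boldsymbol\gamma,g_+)$, and $\mathcal P$ is invariant under reflection. An estimate $\tilde R(\boldsymbol X)$ for $g_+$ thus gives an estimate $\tilde R(-\boldsymbol X)$ for $g_-$ with the same worst-case error. Choosing the prior with the smaller estimate has regret at most the sum of the two errors. So $2\mathcal M_n(g_+)$ is at least the corresponding regret bound. This completes (a), and (14) gives (b). ∎

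### Proof of Theorem 4

**Part (a), lower bound.** Let $\omega>0$ solve $ne^{-a\omega^2}=\omega^4$. Then

$$\omega^{-6}e^{-b\omega^2/2}\asymp n^{-\rho/2}(\log n)^{\rho-3}.$$

B3 holds after enlarging $\kappa$. Apply Lemma 4 with all $\theta_J=1$ and $D\in[\omega,\omega+4\pi/\omega]$.

**Part (a), upper bound.** With the same $\omega$, we construct a function $T$ such that, uniformly in $g$,

$$|T(x)|\le C\omega^{-4}e^{(a-b)\omega^2/2}\langle x\rangle^2,\qquad|(P_aT-P_bh_b)(x)|\le C\omega^{-6}e^{-b\omega^2/2}x^4.\tag{15}$$

This suffices. Indeed, $n^{-1/2}e^{a\omega^2/2}=\omega^{-2}$. So, given $\boldsymbol\gamma$, the estimate $R_U+N^{-1}\sum_t(h_a-T)(X_t)$ has bias and standard deviation at most $C(1+n^{-1}\sum_i\gamma_i^4)\,\omega^{-6}e^{-b\omega^2/2}$.

Start from the multipliers

$$m(\xi)=\chi(e^{\xi^2-\omega^2})e^{(a-b)\xi^2/2},\qquad\mu(\xi)=\{\chi(e^{\xi^2-\omega^2})-1\}e^{-b\xi^2/2}.$$

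They satisfy $P_am[h_b]-P_bh_b=\mu[h_b]$. The low-frequency part $m(\xi)\chi(4\xi/\omega)$ contributes at most $C\omega^5e^{(a-b)\omega^2/8}\langle x\rangle^2$ to $m[h_b]$, which is within (15). Let $m_+$ and $\mu_+$ be the restrictions to $\xi>0$ of the rest of $m$ and of $\mu$. The remaining contributions are $2\operatorname{Re}m_+[h_b]$ and $2\operatorname{Re}\mu_+[h_b]$.

Substitute $\xi=\omega+y/\omega$, so that $\xi^2-\omega^2=y(1+\xi/\omega)$. As functions of $y$, both

$$e^{-(a-b)\omega^2/2}(\omega/\xi)^2m_+(\xi)\qquad\text{and}\qquad e^{b\omega^2/2}(\omega/\xi)^2\mu_+(\xi)$$

are $O(e^{-c|y|})$, as are their first two derivatives. Their inverse Fourier transforms $k_1,k_2$ therefore have derivatives of orders $0$ to $4$ bounded by $C/(1+v^2)$. Put

$$U_j(v)=-\omega^{-1}\int h_b''(z)e^{-\mathrm i\omega z}k_j(v-z/\omega)\,dz,\qquad j=1,2.$$

As in Lemma 3,

$$m_+[h_b](x)=\omega^{-2}e^{(a-b)\omega^2/2}e^{\mathrm i\omega x}U_1(x/\omega),\qquad\mu_+[h_b](x)=\omega^{-2}e^{-b\omega^2/2}e^{\mathrm i\omega x}U_2(x/\omega).$$

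Lemma 1(ii) gives $|U_j^{(r)}(v)|\le C\langle v\rangle$ for $r\le4$.

We now correct both functions near the origin. Let

$$p_1(v)=\sum_{l=0}^5\alpha_le^{\mathrm ilv},\qquad p_2(v)=\sum_{l=0}^5\alpha_le^{-al-al^2/(2\omega^2)}e^{\mathrm ilv}.$$

Choose the $\alpha_l$ so that, at $v=0$, $U_1-p_1$ vanishes to order two and $U_2-p_2$ vanishes to order four. These are six linear equations. As $\omega\to\infty$, their homogeneous version says that $\sum_l\alpha_lz^l$ has a double zero at $1$ and a fourfold zero at $e^{-a}$. This forces $\alpha=0$, so the limiting matrix is invertible. For large $n$ there is thus a solution with uniformly bounded coefficients.

Taylor's theorem for $|v|\le1$, and the growth bound for $|v|>1$, give $|U_1-p_1|\le Cv^2$ and $|U_2-p_2|\le Cv^4$. Moreover

$$P_a\{e^{\mathrm i\omega x}p_1(x/\omega)\}=e^{-a\omega^2/2}e^{\mathrm i\omega x}p_2(x/\omega).$$

Therefore (15) holds for

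$$T(x)=m[h_b](x)-2\omega^{-2}e^{(a-b)\omega^2/2}\operatorname{Re}\{e^{\mathrm i\omega x}p_1(x/\omega)\}.$$

**Part (b).** If $g$ is normal or a point mass, $r_t$ is quadratic. Replacing $\gamma_i$ and $\gamma_i^2$ by $X_i$ and $X_i^2-a$ gives a root-$n$ estimate. For other $g$, the upper bound follows from (a), so it remains to prove the lower bound.

The function $f=g*\phi_b$ is entire, with $|f(x+\mathrm iy)|\le Ce^{y^2/(2b)}$. If it had no zeros, Hadamard's factorization theorem would make $\log f$ quadratic, and $g$ would be normal or a point mass. Since $f>0$ on $\mathbb R$, it therefore has a zero $z_0$ with $y_0=\operatorname{Im}z_0>0$, say of order $k$.

Put $u(z)=f(z)e^{-z^2}(z-z_0)^{-k}$. This function is entire, $u(z_0)\ne0$, and $|u(x+\mathrm iy)|\le Ce^{-x^2+Cy^2}$. A contour shift gives $|\hat u^{(r)}(\xi)|\le Ce^{-c\xi^2}$ for $r\le6$. The only pole of $(f'/f)u$ is at $z_0$, with residue $ku(z_0)$. Shifting to $\operatorname{Im}z=y_0+1$ gives, as $\omega\to\infty$,

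$$\int h_b'(x)u(x)e^{\mathrm i\omega x}dx=2\pi\mathrm i\,k\,u(z_0)e^{\mathrm i\omega z_0}+O(e^{-(y_0+1)\omega}).\tag{16}$$

Define $u_1$ by $\hat u_1(\xi)=\hat u(\xi)\chi\{\xi/(C_1\sqrt\omega)\}$. Then $|u-u_1|\le Ce^{-cC_1^2\omega}\langle x\rangle^{-3}$. For a large constant $C_1$, (16) also holds with $u_1$ in place of $u$.

Define a Schwartz function $\nu$ by $\hat\nu(\xi)=-\mathrm i\xi\,\hat u_1(\xi-\omega)e^{b\xi^2/2}$. Then $\int\nu=0$ and $P_b\nu=-(u_1e^{\mathrm i\omega x})'$. On the support of $\hat\nu$ we have $|\xi^2-\omega^2|\le C\omega^{3/2}$. Six integrations by parts give, for a suitable constant $C_2$,

$$|\nu|\le\Theta w,\qquad|P_a\nu|\le\Theta e^{-a\omega^2/2}w,\qquad\Theta=\exp(b\omega^2/2+C_2\omega^{3/2}).$$

By (16), $|\int h_bP_b\nu|\ge ce^{-y_0\omega}$. On the other hand, $|\int h_aP_a\nu|\le C\Theta e^{-a\omega^2/2}=o(e^{-y_0\omega})$. After replacing $\nu$ by its real or imaginary part, we have $|\int r_t\nu|\ge ce^{-y_0\omega}$.

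Take $a\omega^2=\log n$, and let the effects be i.i.d. from $(1-c_0)\delta_0+c_0(w\pm\nu/\Theta)\,dx$. For small $c_0$, both laws lie in $\mathcal P$. The squared Hellinger distance per observation is at most $Cc_0/n$, so the two data laws are within total variation distance $1/2$.

The two means of $R(\boldsymbol\gamma,g)$ differ by at least

$$c\,\Theta^{-1}e^{-y_0\omega}\ge n^{-\rho/2}\exp\{-C(\log n)^{3/4}\},$$

while its standard deviation under each law is $O(n^{-1/2})$. Le Cam's two-point bound completes the proof. ∎

### Proof of Proposition 3

We may restrict to $|\tau|\le\tau_n:=n^{-\alpha/2}$, which holds for $\hat\tau$ with probability tending to one. Using $\tau$ shifts $X_j$, $W_t$ and the standardized future residuals by $O(|\tau|)$. By (8) and Lemma 1(i), the loss and the first sum in (5) each change by at most

$$C|\tau|\,n^{-1}\sum_j(\langle X_j\rangle^2+\langle\gamma_j\rangle^2),$$

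uniformly in $g$. At $\hat\tau$ this is $O_p(n^{-\alpha})$.

The index $\varepsilon_n$ is unchanged by a common rescaling of the variances. The last sum in (5) therefore becomes $\mathcal T^\tau(h^\lambda)$, where $h^\lambda(x,s)=h(x,\lambda s)$ and

$$\mathcal T^\tau(F)=\sum_{t,j}m_{tj}^\tau[F_{b_t}](X_j),\qquad m_{tj}^\tau(\omega)=m_{tj}(\sqrt\lambda\,\omega)\,e^{\mathrm i\omega\bar{\boldsymbol z}_j'\boldsymbol d}.$$

*The mean.* The conditional mean given $\boldsymbol\gamma$ uses the multipliers $m_{tj}^\tau e^{-a_j\omega^2/2}$. For large $n$,

$$\sum_jc_j(\sqrt\lambda\,\omega)e^{-a_j\omega^2/2}\le\exp\Big\{-\frac{\lambda\omega^2}{2\kappa}+\frac{\kappa|\lambda-1|\omega^2}2\Big\}\le e^{-c\omega^2}.$$

By Lemma 2, derivatives in $\omega$ and $\tau$ add only polynomial factors. The corresponding kernels $k_{tj}^\tau$ thus satisfy

$$\sum_{t,j}\int\langle y\rangle^2\big(|k_{tj}^\tau|+|\nabla_\tau k_{tj}^\tau|\big)dy\le C.$$

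Since $|h^\lambda-h|\le C|\tau|\langle x\rangle^2$, we get $|\mathbb E\mathcal T^\tau(h^\lambda)-\mathbb E\mathcal T^0(h)|\le C|\tau|$ for each deterministic $\tau$, uniformly in $g$.

*The fluctuation.* Let $Z^\tau=\mathcal T^\tau-\mathbb E\mathcal T^\tau$, and write

$$Z^\tau(h^\lambda)-Z^0(h)=Z^0(h^\lambda-h)+(Z^\tau-Z^0)(h^\lambda).$$

The remainders $F-F^\circ$ in both terms contribute $O_p(\varepsilon_n)$ by the argument for (11). This is uniform in $\tau$, because $\check m_{tj}^\tau$ is a bounded shift and dilation of $\check m_{tj}$.

For the first term, the pieces $(h^\lambda-h)^{[k]}$ have $L_2$ norm $O(\tau_n)$ and bounded $H^{4/3}$ norm by Lemma 1. By interpolation, their $H^{5/4}$ norm is $O(\tau_n^{1/16})$. The bounds (9) and (10) apply to $Z^0$ and give a contribution $O_p(\tau_n^{1/16}\varepsilon_n\log n)$.

For the second term, Lemma 2 shows that each $\tau$-derivative of $Z^\tau(\Phi_{\omega,\eta})$ of fixed order has $L_2$ norm at most $C\varepsilon_n(\log n)^C$, uniformly in $|\tau|\le1/2$, $\omega$ and $\eta$. Apply the Sobolev embedding on this fixed-dimensional ball to the gradient in $\tau$. This gives

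$$\Big\|\sup_{|\tau|\le\tau_n}|(Z^\tau-Z^0)(\Phi_{\omega,\eta})|\Big\|_{L_2}\le C\tau_n\varepsilon_n(\log n)^C.$$

The derivation of (10) remains valid with a supremum over $\tau$ inside both expectations. So the second contribution is $O_p(\tau_n\varepsilon_n(\log n)^C)$. Both contributions are $o_p(\varepsilon_n)$, which completes the proof. ∎
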